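\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nm}[1]{\|#1\|_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[A four-point inequality and uniform concentration]{A Four-Point Inequality and Uniform Concentration for $\alpha$-subexponential Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Diao, Hu, Ulyanov and Wang bound the distortion of a set under a random matrix with independent $\alpha$-subexponential rows or columns, $0<\alpha\le2$, by Talagrand's functional $\gamma_\alpha$. We give one short, self-contained proof for both models. It rests on a deterministic inequality in the plane, which implies that for every random matrix $M$ the increments of $\nm{Mx}-\lambda\nm{x}$ are controlled by its moments at single points. These moments are estimated by one decoupling step, with no Hanson--Wright inequality. In the row-wise model the argument also gives the optimal dependence on the $\psi_\alpha$-norm.
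\end{abstract}

\maketitle

\section{Introduction}

Dimension reduction and compressed sensing use random matrices that almost preserve the lengths of all vectors in a given set. For a random matrix $M$ with $n$ columns, a scale $\lambda\ge0$ and a set $T\subset\R^n$, this amounts to bounding $\sup_{x\in T}|Z_x|$, where
\begin{equation}\label{eq:Z}
Z_x:=\nm{Mx}-\lambda\nm{x}.
\end{equation}

The standard approach is to bound the increments $Z_x-Z_y$ and then apply chaining. It was used by Schechtman \cite{Sch} for Gaussian matrices and by Liaw et al.\ \cite{LMPV} for matrices with independent isotropic subgaussian rows. Jeong et al.\ \cite{JLPY} added a deterministic left factor to this row-wise model and found the optimal dependence on the subgaussian norm. Plan and Vershynin \cite{PV} treated a column-wise model, with independent subgaussian columns of fixed length. Diao et al.\ \cite{DHUW} extended both models to $\alpha$-subexponential tails.

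In \cite{LMPV,JLPY,PV} and in \cite[Section~3]{DHUW}, concentration at a fixed vector is only the first step, and the increments need a second probabilistic argument. One may therefore ask:
\begin{quote}
Does concentration of $\nm{Mx}$ at each fixed $x$ already imply the increment bound, whatever the distribution of $M$?
\end{quote}
We show that it does, and deduce the two main theorems of \cite{DHUW}. Throughout, $\alpha\in(0,2]$, the set $T\subset\R^n$ is nonempty and bounded, and $\rad(T)=\sup_{x\in T}\nm{x}$. The remaining notation is recalled in Section~\ref{sec:prelim}.

\subsection{Row-wise $\alpha$-subexponential model}

\begin{theorem}[Row-wise model]\label{thm:row}
Suppose that the rows of $A\in\R^{m\times n}$ are independent, centered and isotropic, with $\psi_\alpha$-norms at most $K$. For every deterministic $B\in\R^{l\times m}$,
\[
\E\sup_{x\in T}\bigl|\nm{BAx}-\|B\|_{\rm HS}\nm{x}\bigr|
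\le C(\alpha)K^2\|B\|_{\rm op}\bigl(\gamma_\alpha(T)+\rad(T)\bigr),
\]
and for every $u\ge0$ the inequality
\[
\sup_{x\in T}\bigl|\nm{BAx}-\|B\|_{\rm HS}\nm{x}\bigr|
\le C(\alpha)K^2\|B\|_{\rm op}\bigl(\gamma_\alpha(T)+u\rad(T)\bigr)
\]
fails with probability at most $3e^{-u^\alpha}$.
\end{theorem}

Isotropy forces $K\ge c(\alpha)$, so $K^2\le C(\alpha)K^{4/\alpha}$. Hence this contains \cite[Theorem~1.1]{DHUW}, where the factor is $K^{4/\alpha}$.

\subsection{Column-wise $\alpha$-subexponential model}

\begin{theorem}[Column-wise model]\label{thm:column}
Suppose that the columns $A_1,\dots,A_n$ of $A\in\R^{m\times n}$ are independent and centered, with $\|A_i\|_{\psi_\alpha}\le K$ and $\nm{A_i}=\lambda$ almost surely. Then
\[
\E\sup_{x\in T}\bigl|\nm{Ax}-\lambda\nm{x}\bigr|
\le C(\alpha)K\bigl(\gamma_\alpha(T)+\rad(T)\bigr),
\]
and for every $u\ge0$ the inequality
\[
\sup_{x\in T}\bigl|\nm{Ax}-\lambda\nm{x}\bigr|
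\le C(\alpha)K\bigl(\gamma_\alpha(T)+u\rad(T)\bigr)
\]
fails with probability at most $3e^{-u^\alpha}$.
\end{theorem}

For $\lambda=1$ this is \cite[Theorem~1.2]{DHUW}. Here $K$ may be much smaller than $1$: it has order $m^{-1/2}$ for columns uniform on the unit sphere.

\subsection{Methodological remarks}

The increment proofs in \cite{LMPV,JLPY,PV} and \cite[Section~3]{DHUW} establish a mixed tail bound for $\nm{Mx}^2-\nm{My}^2$ and then divide by $\nm{Mx}+\nm{My}$. The event that the denominator is small has to be removed, and large deviations have to be treated as a separate case. Section~4 of \cite{DHUW} takes a shorter route and derives the increments from the fixed-vector bound by the triangle inequality. This costs an additive term of order $\lambda\nm{x-y}$. That argument accordingly takes $K\ge1$, and for unit columns it gives the factor $\max(K,1)$ in place of $K$.

Our contribution is the four-point inequality of Lemma~\ref{lem:four}, which to our knowledge is new. It gives
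\[
\|Z_x-Z_y\|_{L^p}\le 6\,\nm{x-y}\sup_{\nm{z}=1}\|Z_z\|_{L^p}
\]
for every random matrix and every $p\ge1$. No independence is involved, and the second concentration estimate, the exceptional event and the two tail regimes all disappear. Polarization of squared norms is familiar in this subject, see \cite{KN,JLPY}. The point here is a version for the norms themselves, valid for each realization of $M$.

For a fixed $x$, in both models $Mx$ is a sum of independent centered vectors, so one lemma serves for both (Lemma~\ref{lem:norm}). Its idea, to decouple and then bound the norm in terms of itself, comes from Krahmer, Mendelson and Rauhut \cite{KMR} and appears in \cite[Lemma~4.5]{PV} and \cite[Lemma~4.1]{DHUW}. We close the inequality at a single moment. This replaces both the recursion over dyadic moments in \cite{DHUW} and the results quoted there from Sambale \cite{Sam}, namely a Hanson--Wright inequality and the fixed-vector bound of the row-wise model.

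Section~\ref{sec:prelim} contains the classical tools, with proofs, so that no cited result is needed anywhere. Sections~\ref{sec:row} and~\ref{sec:column} prove the two theorems. Section~\ref{sec:app}, which these proofs do not use, lowers the factor $K^2$ in Theorem~\ref{thm:row} to its optimal order.

\section{Preliminaries}\label{sec:prelim}

The letters $c,C$ stand for positive constants that depend at most on $\alpha$ and may change between occurrences. We write $\nm{\cdot}$ for the Euclidean norm, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm op}$ for the Hilbert--Schmidt and operator norms, and $\|\xi\|_{L^p}=(\E|\xi|^p)^{1/p}$. ``Even $p$'' means $p\in\{2,4,\dots\}$.

\subsection{$\alpha$-subexponential random variables and their sums}

For a random variable $\xi$ and a random vector $X$, put
\[
\|\xi\|_{\psi_\alpha}=\inf\{t>0:\E e^{|\xi/t|^\alpha}\le2\},
\qquad
\|X\|_{\psi_\alpha}=\sup_{\nm{\theta}=1}\|\ip{X}{\theta}\|_{\psi_\alpha}.
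\]
The vector $X$ is isotropic if $\E XX^\top$ is the identity. Since $t^k\le(k/\alpha)^{k/\alpha}e^{t^\alpha}$ for $t\ge0$,
\begin{equation}\label{eq:mom}
\|\xi\|_{L^k}\le Ck^{1/\alpha}\|\xi\|_{\psi_\alpha}\qquad\text{for all real }k\ge1.
\end{equation}

We use the inequalities of Khintchine and Bernstein. They apply to heavy tails because the $p$-th moment of a sum involves only the first $p$ moments of its terms. See \cite{Lat} for sharp estimates of this kind.

\begin{lemma}\label{lem:sums}
Let $p$ be even and let $\xi_1,\dots,\xi_N$ be independent and centered.
\begin{enumerate}
\item[(a)] If $\|\xi_i\|_{L^k}\le a_i\sqrt k$ for all $i$ and $k=2,\dots,p$, then $\|\sum_i\xi_i\|_{L^p}\le5\sqrt p\,\nm{a}$.
\item[(b)] If $\sigma,h>0$ and $\sum_i\E|\xi_i|^k\le k!\,\sigma^2h^{k-2}$ for $k=2,\dots,p$, then $\|\sum_i\xi_i\|_{L^p}\le6(\sigma\sqrt p+hp)$.
\end{enumerate}
\end{lemma}

\begin{proof}
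(a) Let $\eta_i=\xi_i-\xi_i'$, where $(\xi_i')$ is an independent copy of $(\xi_i)$, and let $g_i$ be independent standard Gaussians. For odd $k\le p$ we have $\E\eta_i^k=0$. For even $k\le p$ we have $\E\eta_i^k\le(2a_i\sqrt k)^k\le\E(5a_ig_i)^k$, because $\E g_i^k\ge(k/2)!\ge(k/2e)^{k/2}$. By Jensen's inequality and a termwise comparison of $p$-th powers,
\[
\Bigl\|\sum_i\xi_i\Bigr\|_{L^p}\le\Bigl\|\sum_i\eta_i\Bigr\|_{L^p}\le5\Bigl\|\sum_ia_ig_i\Bigr\|_{L^p}\le5\sqrt p\,\nm{a}.
\]

(b) Let $1/t=2\sigma/\sqrt p+2h$. Expanding the power and using $\E\xi_i=0$, we get
\[
\frac{t^p}{p!}\,\E\Bigl(\sum_i\xi_i\Bigr)^p
\le\prod_i\Bigl(1+\sum_{k=2}^p\frac{t^k\E|\xi_i|^k}{k!}\Bigr)
\le\exp\Bigl(\sigma^2t^2\sum_{k\ge2}(th)^{k-2}\Bigr)\le e^p.
\]
Hence $\|\sum_i\xi_i\|_{L^p}\le ep/t$.
\end{proof}

For $k\le p$ we have $k^{1/\alpha}\le p^{1/\alpha-1/2}\sqrt k$. So \eqref{eq:mom} and part (a) give, for independent centered $\xi_i$ with $\|\xi_i\|_{\psi_\alpha}\le K$, real $a_i$ and even $p$,
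\begin{equation}\label{eq:linear}
\Bigl\|\sum_ia_i\xi_i\Bigr\|_{L^p}\le CKp^{1/\alpha}\nm{a}.
\end{equation}

\subsection{Generic chaining and Talagrand's $\gamma$-functionals}

A sequence $(\mathcal P_k)_{k\ge0}$ of successively finer partitions of $T$ is admissible if $|\mathcal P_0|=1$ and $|\mathcal P_k|\le2^{2^k}$. With $P_k(x)$ the cell of $\mathcal P_k$ containing $x$,
\[
\gamma_\alpha(T)=\inf_{(\mathcal P_k)\text{ admissible}}\ \sup_{x\in T}\sum_{k\ge0}2^{k/\alpha}\diam P_k(x).
\]
The next lemma and its proof are the usual generic chaining, see \cite{Tal} and \cite[Theorem~3.2]{Dir}.

\begin{lemma}\label{lem:chain}
Let $(Z_x)_{x\in\R^n}$ be a process with continuous paths and $Z_0=0$. Suppose that $\|Z_x-Z_y\|_{L^p}\le Lp^{1/\alpha}\nm{x-y}$ for all $x,y$ and all even $p$. Then for every $u\ge0$,
\[
\mathsf P\Bigl(\sup_{x\in T}|Z_x|>CL\bigl(\gamma_\alpha(T)+u\rad(T)\bigr)\Bigr)\le3e^{-u^\alpha},
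\]
and $\E\sup_{x\in T}|Z_x|\le CL(\gamma_\alpha(T)+\rad(T))$.
\end{lemma}

\begin{proof}
The second claim follows by integrating the first, for which we may assume $u\ge1$ and $\rad(T)>0$. Take an admissible sequence that attains $\gamma_\alpha(T)$ to within $\rad(T)$. Choose a point in each cell, and let $\pi_k(x)$ be the one in $P_k(x)$. Let $j\ge0$ be the integer with $u^\alpha\le2^j<2u^\alpha$, and reset $\pi_{j-1}(x):=0$.

For $k\ge j$ the pair $(\pi_k(x),\pi_{k-1}(x))$ is determined by $P_k(x)$, so it takes at most $2^{2^k}$ values. For each value, Markov's inequality with $p=2^{k+1}$ shows that
\[
|Z_{\pi_k(x)}-Z_{\pi_{k-1}(x)}|\le4L\,2^{(k+1)/\alpha}\nm{\pi_k(x)-\pi_{k-1}(x)}
\]
fails with probability at most $16^{-2^k}$. All these inequalities therefore hold outside an event of probability at most $\sum_{k\ge j}8^{-2^k}\le e^{-u^\alpha}$. The distance on the right is at most $\rad(T)$ for $k=j$ and at most $\diam P_{k-1}(x)$ for $k>j$. As $\pi_k(x)\to x$, summing over $k\ge j$ gives $|Z_x|\le4^{1+1/\alpha}L(\gamma_\alpha(T)+2u\rad(T))$ for all $x\in T$.
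\end{proof}

\section{Proof of Theorem~\ref{thm:row}}\label{sec:row}

The three lemmas of this section are common to both models. The first is deterministic.

\begin{lemma}[Four-point inequality]\label{lem:four}
Let $M$ be any matrix and define $Z$ by \eqref{eq:Z}. For unit vectors $x\ne\pm y$, put $v=\frac{x-y}{\nm{x-y}}$ and $w=\frac{x+y}{\nm{x+y}}$. Then
\[
|Z_x-Z_y|\le\nm{x-y}\bigl(|Z_v-Z_w|+|Z_{v+w}-Z_{v-w}|\bigr).
\]
\end{lemma}

\begin{proof}
The vectors $v,w$ are orthonormal, so $\lambda$ cancels from all three differences. Put $a=Mv$ and $b=Mw$. If $b=0$, then $Mx=-My$ and the left side vanishes. Otherwise, since $\nm{Mx}+\nm{My}\ge\nm{M(x+y)}$,
\[
|Z_x-Z_y|=\frac{|\ip{M(x-y)}{M(x+y)}|}{\nm{Mx}+\nm{My}}\le\nm{x-y}\,\frac{|\ip{a}{b}|}{\nm{b}}.
\]
Let $R=\max(\nm{a},\nm{b})$. Using $4\ip{a}{b}=\nm{a+b}^2-\nm{a-b}^2$, we write
\begin{align*}
\frac{|\ip{a}{b}|}{\nm{b}}
&=\frac{|\ip{a}{b}|}{R\nm{b}}\,(R-\nm{b})+\frac{|\ip{a}{b}|}{R}\\
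&=\frac{|\ip{a}{b}|}{R\nm{b}}\,(R-\nm{b})+\frac{\nm{a+b}+\nm{a-b}}{4R}\,|Z_{v+w}-Z_{v-w}|.
\end{align*}
Both fractions in the last line are at most $1$, and $0\le R-\nm{b}\le|Z_v-Z_w|$.
\end{proof}

\begin{lemma}[From one vector to increments]\label{lem:incr}
Let $M$ be any random matrix, define $Z$ by \eqref{eq:Z}, and let $p\ge1$. If $\|Z_z\|_{L^p}\le\omega$ for every unit vector $z$, then
\[
\|Z_x-Z_y\|_{L^p}\le6\omega\nm{x-y}\qquad\text{for all }x,y\in\R^n.
\]
\end{lemma}

\begin{proof}
Note that $Z_{tx}=|t|Z_x$ for real $t$. For unit vectors $x,y$, Lemma~\ref{lem:four} gives the claim with the constant $2+2\sqrt2<5$, the case $x=\pm y$ being trivial. As in \cite{LMPV}, the general case follows by homogeneity. By symmetry we may write $x=r\bar x$ and $y=s\bar y$ with unit vectors $\bar x,\bar y$ and $0\le r\le s$. Then
\[
Z_x-Z_y=r(Z_{\bar x}-Z_{\bar y})-(s-r)Z_{\bar y},
\qquad
\nm{x-y}^2=rs\nm{\bar x-\bar y}^2+(s-r)^2.
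\]
By the second identity, both $r\nm{\bar x-\bar y}$ and $s-r$ are at most $\nm{x-y}$. The first identity now gives the claim.
\end{proof}

It remains to treat a single vector.

\begin{lemma}[Norm of a sum]\label{lem:norm}
Let $S=\sum_{i=1}^NY_i$, where the $Y_i$ are independent centered random vectors with finite moments of all orders. Suppose that $p\ge1$ and $\lambda,\tau\ge0$ satisfy
\[
\text{\rm(i)}\ \ \sup_{\nm{\theta}=1}\|\ip{S}{\theta}\|_{L^p}\le\tau,
\qquad
\text{\rm(ii)}\ \ \Bigl\|\sum_i\nm{Y_i}^2-\lambda^2\Bigr\|_{L^p}\le\tau(\lambda+\tau).
\]
Then $\bigl\|\nm{S}-\lambda\bigr\|_{L^p}\le10\tau$.
\end{lemma}

\begin{proof}
Put $W=\bigl|\nm{S}-\lambda\bigr|$ and $\omega=\|W\|_{L^p}$. We may assume $\omega>\tau$. Write $S_I=\sum_{i\in I}Y_i$. Averaging over all subsets $I$ of $\{1,\dots,N\}$ gives the usual decoupling identity (cf.\ \cite[Section~6.1]{Ver})
\begin{equation}\label{eq:dec}
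\nm{S}^2=\sum_i\nm{Y_i}^2+4\cdot2^{-N}\sum_I\ip{S_I}{S_{I^c}}.
\end{equation}
For fixed $I$, the vectors $S_I$ and $S_{I^c}$ are independent, and each is a conditional expectation of $S$. By Jensen's inequality, $S_I$ satisfies (i), and $\bigl\|\nm{S_{I^c}}\bigr\|_{L^p}\le\bigl\|\nm{S}\bigr\|_{L^p}\le\lambda+\omega$. Conditioning on $S_{I^c}$, we obtain $\|\ip{S_I}{S_{I^c}}\|_{L^p}\le\tau(\lambda+\omega)$.

The quantity $\bigl|\nm{S}^2-\lambda^2\bigr|=W(\nm{S}+\lambda)$ dominates both $\lambda W$ and $W^2$, and $\|W^2\|_{L^p}\ge\omega^2$. Together with \eqref{eq:dec} and (ii), this yields
\[
\omega(\lambda+\omega)\le2\bigl\|\nm{S}^2-\lambda^2\bigr\|_{L^p}\le2\tau(\lambda+\tau)+8\tau(\lambda+\omega)\le10\tau(\lambda+\omega).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:row}]
By scaling, assume $\|B\|_{\rm op}=1$. Take $M=BA$ and $\lambda=\|B\|_{\rm HS}$ in \eqref{eq:Z}. The columns $b_i$ of $B$ satisfy $\nm{b_i}\le1$ and $\sum_i\nm{b_i}^2=\lambda^2$.

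Fix a unit vector $z$ and an even $p$. The coordinates $X_i$ of $Az$ are independent and centered, with $\E X_i^2=1$ and $\|X_i\|_{\psi_\alpha}\le K$. In particular $K\ge c$, by \eqref{eq:mom}. We apply Lemma~\ref{lem:norm} to $S=Mz=\sum_iX_ib_i$.

\emph{Step 1: The marginals.} For a unit vector $\theta$, \eqref{eq:linear} gives
\[
\|\ip{S}{\theta}\|_{L^p}\le CKp^{1/\alpha}\nm{B^\top\theta}\le CKp^{1/\alpha}.
\]

\emph{Step 2: The diagonal.} The random variable in (ii) is $\sum_i\xi_i$, where $\xi_i=\nm{b_i}^2(X_i^2-1)$. By \eqref{eq:mom},
\begin{equation}\label{eq:square}
\E|X_i^2-1|^k\le2^k\,\E X_i^{2k}\le C^kK^{2k}k^{2k/\alpha},\qquad k\ge2.
\end{equation}
Put $\beta=2/\alpha-1\ge0$. For $k=2,\dots,p$ we have $k^{2k/\alpha}=k^k(k^k)^\beta\le e^kk!\,(4^kp^{k-2})^\beta$. Since $\sum_i\nm{b_i}^{2k}\le\lambda^2$, it follows that
\[
\sum_i\E|\xi_i|^k\le k!\,(CK^2\lambda)^2(CK^2p^\beta)^{k-2}.
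\]
Lemma~\ref{lem:sums}(b) gives $\|\sum_i\xi_i\|_{L^p}\le CK^2(\lambda\sqrt p+p^{2/\alpha})$.

As $K\ge c$ and $\sqrt p\le p^{1/\alpha}$, conditions (i) and (ii) hold with $\tau=CK^2p^{1/\alpha}$. Thus $\|Z_z\|_{L^p}\le CK^2p^{1/\alpha}$ for all unit $z$ and even $p$. By Lemma~\ref{lem:incr}, Lemma~\ref{lem:chain} applies with $L=CK^2$, which proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:column}}\label{sec:column}

Take $M=A$ in \eqref{eq:Z}, and fix a unit vector $z$ and an even $p$. We apply Lemma~\ref{lem:norm} to $S=Az=\sum_iz_iA_i$. Since $\ip{S}{\theta}=\sum_iz_i\ip{A_i}{\theta}$, condition (i) holds with $\tau=CKp^{1/\alpha}$ by \eqref{eq:linear}. The left side of (ii) is zero, because $\sum_iz_i^2\nm{A_i}^2=\lambda^2$. Thus $\|Z_z\|_{L^p}\le CKp^{1/\alpha}$. By Lemma~\ref{lem:incr}, Lemma~\ref{lem:chain} applies with $L=CK$. \qed

\section{Application: the optimal dependence on $K$}\label{sec:app}

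By Lemma~\ref{lem:incr}, any improvement at a single vector carries over to all sets. We use this to extend to every $\alpha\in(0,2]$ the factor $K\sqrt{\log K}$ found in \cite{JLPY} for $\alpha=2$. The moment bound and the example below are the analogues of Lemma~2.1 and Proposition~4.5 of that paper.

\begin{proposition}
Theorem~\ref{thm:row} holds with $\kappa=K\log^{1/\alpha}(e+K)$ in place of $K^2$. It fails with any factor that is $o(\kappa)$ as $K\to\infty$.
\end{proposition}

\begin{proof}
We keep the notation of the proof of Theorem~\ref{thm:row}. Let $q=\log(e+K)$, so that $\kappa^{2/q}\le C$. H\"older's inequality and \eqref{eq:mom} give, for $k\ge2$,
\[
\E X_i^{2k}\le(\E X_i^2)^{1-1/q}\bigl(\E|X_i|^{(2k-2)q+2}\bigr)^{1/q}
\le(C\kappa k^{1/\alpha})^{2k-2+2/q}\le C^k\kappa^{2k-2}k^{2k/\alpha}.
\]
So $K^{2k}$ may be replaced by $\kappa^{2k-2}$ in \eqref{eq:square}. Lemma~\ref{lem:sums}(b) then applies with $\sigma=C\kappa\lambda$ and $h=C\kappa^2p^\beta$, and Step~2 gives $\|\sum_i\xi_i\|_{L^p}\le C(\kappa\lambda\sqrt p+\kappa^2p^{2/\alpha})$. Since $K\le\kappa$, conditions (i) and (ii) hold with $\tau=C\kappa p^{1/\alpha}$, and we conclude as before.

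For the second claim take $m\ge4$, $n=1$, $B=I_m$ and $T=\{1\}$, so that $\gamma_\alpha(T)+\rad(T)=1$. Let the entries of $A$ be independent, equal to $\pm\sqrt m$ with probability $1/(2m)$ each and to $0$ otherwise. They are centered, have variance $1$, and have $\psi_\alpha$-norm $K=\sqrt m/\log^{1/\alpha}(1+m)$, which tends to infinity with $m$. As $e+K\le1+m$, we have $\kappa\le\sqrt m$. Finally, $A=0$ with probability $(1-1/m)^m\ge1/4$, and therefore $\E\bigl|\nm{A}-\sqrt m\bigr|\ge\sqrt m/4\ge\kappa/4$.
\end{proof}

\end{document}
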